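\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\def\cH{\mathcal H}
\def\cG{\mathcal G}
\def\d{\mathrm{d}}
\def\Id{\mathrm{Id}}
\def\re{\operatorname{Re}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title[Existence of Galerkin approximations]{Existence of Galerkin approximations in Hilbert spaces: A counterexample and a generic result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence theorems for Galerkin approximations of optimal control problems require finite-dimensional subspaces of the domain of the generator on which its orthogonal compressions are stable and consistent. We ask whether such subspaces always exist, and show that they do not. For each $\epsilon>0$ we construct a $C_0$-semigroup on a real separable Hilbert space, bounded by $1+\epsilon$, for which no sequence of finite-dimensional subspaces of the domain makes the Galerkin semigroups converge to it strongly and locally uniformly in time. For every such sequence, there are an initial datum and a locally Lipschitz running cost for which the Galerkin value functions fail to converge uniformly in time to the exact one. In contrast, every generator on a separable Hilbert space admits stable and consistent subspaces for a dense $G_\delta$ set of equivalent inner products.

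\bigskip
\noindent{\bf Keywords}. Galerkin approximations; Trotter-Kato theorem; Rank-one perturbations; Equivalent inner products; Value functions
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Galerkin method replaces the generator $L$ of a $C_0$-semigroup $T(t)$ on a Hilbert space $\cH$ by the matrices $L_N=\Pi_NL\Pi_N$, where $\Pi_N$ is the orthogonal projector onto a finite-dimensional subspace $\cH_N$ of $D(L)$. Its convergence is governed by the Trotter-Kato theorem \cite{Pazy,IK}. Chekroun, Kr\"oner and Liu \cite{CKL} built on that theorem a convergence theory for the value functions of nonlinear optimal control problems. They allow $L$ to be an arbitrary generator, and assume that subspaces $\cH_N$ are given which satisfy a stability condition {\bf (A1)} and a consistency condition {\bf (A2)}. In this article we ask whether this is a restriction on $L$:
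\begin{quote}
{\it Does every generator on a separable Hilbert space have at least one convergent Galerkin approximation?}
\end{quote}

The answer is classically yes if $\|T(t)\|\le e^{\omega t}$, since this bound passes to all compressions. Approximation theorems for sectorial forms \cite{CtE} and for evolutionary equations \cite{BSTW} rest on positivity assumptions of the same nature. For delay equations one obtains the bound by changing the inner product \cite{BK,BvG}, but there are semigroups for which no equivalent inner product gives it \cite{Chernoff}. The closest result on existence that we know concerns stationary problems. Arendt, Chalendar and Eymard \cite[Thm.~3.2]{ACE} showed that a well-posed variational problem on a separable reflexive space has a convergent Petrov-Galerkin approximation exactly when the space has a finite-dimensional decomposition. In their setting there is thus no obstruction in Hilbert spaces. We have not found the question for semigroups in the literature.

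Our main result, Theorem~\ref{Thm_main}, is that the answer is no, even when $\sup_t\|T(t)\|\le 1+\epsilon$. The subspaces are arbitrary: they need not be nested, and they may depend on $L$ in any way. The reason is that every Galerkin approximation inherits the energy balance of the equation. The generator that we construct satisfies
\begin{equation}\label{Eq_energy}
\la Lx,x'\ra+\la x,Lx'\ra=c(x)\overline{\beta(x')}+\beta(x)\overline{c(x')},\qquad x,x'\in D(L),
\end{equation}
for two linear functionals $c$ and $\beta$. Each $L_N$ is therefore a rank-one perturbation of a skew-adjoint matrix. Informally, our semigroup sends waves to infinity along half-lines, and these waves excite a binary tree of oscillators, only one branch of which is active at a given time. A skew-adjoint matrix has to contain incoming waves too, and these can excite all the branches together. The main work is to show that no choice of the rank-one term can prevent this.

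The triangular form of the example goes back to Foguel \cite{Foguel} and Packel \cite{Packel}. Its coupling term is modeled on the failure of testing conditions in two-weight inequalities \cite{NV}, a phenomenon applied to rank-one perturbations by Nikolski and Treil \cite{NT}.

Our second result, Theorem~\ref{Thm_generic}, shows that the obstruction depends on the inner product. For every generator, {\bf (A1)} and {\bf (A2)} can be satisfied for a dense $G_\delta$ set of equivalent inner products. This includes the semigroups of \cite{Chernoff}, for which the usual renorming argument is unavailable.

The article is organized as follows. Sect.~\ref{Sec_prelim} fixes the definitions. The semigroup is constructed in Sect.~\ref{Sec_example}, its Galerkin approximations are described in Sect.~\ref{Sec_split}, and their convergence is ruled out in Sect.~\ref{Sec_main}. The generic result is proved in Sect.~\ref{Sec_generic}. Both theorems are applied to value functions in Sect.~\ref{Sec_value}, and Sect.~\ref{Sec_concl} lists some open questions.

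\section{Galerkin approximations: Non-existence result}

\subsection{Preliminaries}\label{Sec_prelim}
Let $L$ generate a $C_0$-semigroup $T(t)$ on a separable Hilbert space $\cH$, real or complex. Inner products are linear in the first argument. A {\it Galerkin scheme} for $L$ is any sequence of finite-dimensional subspaces $\cH_N\subset D(L)$. We denote by $\Pi_N$ the orthogonal projector onto $\cH_N$ and set $L_N:=\Pi_NL\Pi_N$. The scheme is {\it convergent} if, for some $\tau>0$,
\begin{equation}\label{Eq_conv}
\lim_{N\to\infty}\sup_{t\in[0,\tau]}\|e^{tL_N}\Pi_Nx-T(t)x\|=0,\qquad\forall\,x\in\cH .
\end{equation}
The requirements of \cite[Sect.~2.1]{CKL} on the scheme are the following.\footnote{We include in {\bf (A2)} the standing assumption $\Pi_N\to\Id$ of \cite{CKL}. There, the constants of {\bf (A1)} must also bound $T(t)$, which can be arranged by enlarging them.}
\begin{itemize}
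\item[{\bf (A1)}] {\it There exist $M\ge1$ and $\omega\ge0$ such that $\|e^{tL_N}\|\le Me^{\omega t}$ for all $N$ and all $t\ge0$.}
\item[{\bf (A2)}] {\it $\Pi_Nx\to x$ for all $x$ in $\cH$, and $L_N\phi\to L\phi$ for all $\phi$ in $D(L)$.}
\end{itemize}
By the Trotter-Kato theorem \cite[Ch.~3, Thm.~4.5]{Pazy}, these conditions imply \eqref{Eq_conv} for every $\tau$; for this it suffices that $L_N\phi\to L\phi$ on a core. Conversely, \eqref{Eq_conv} implies {\bf (A1)} by the uniform boundedness principle. The semigroup law then extends the strong convergence to all $t\ge0$, and taking Laplace transforms gives
\begin{equation}\label{Eq_resolvent}
(z-L_N)^{-1}\Pi_Nx\to(z-L)^{-1}x,\qquad x\in\cH,\quad\re z>\omega .
\end{equation}

\begin{rem}\label{Rmk_contr}
If $\|T(t)\|\le e^{\omega t}$ with $\omega\ge0$, then $\re\la L_Nx,x\ra\le\omega\|x\|^2$, so every scheme satisfies {\bf (A1)}. Any increasing scheme whose union is a core is then convergent. The bound $1+\epsilon$ in Theorem~\ref{Thm_main} therefore cannot be replaced by $1$.
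\end{rem}

\subsection{A generator with an energy balance of rank two}\label{Sec_example}
We work over $\mathbb C$ and pass to a real space at the end of this subsection. Fix $\delta\in(0,1/2]$ and put $\eta_d:=\delta\,8^{-d}\le 1/16$ for $d\ge1$.

Let $\mathcal T_d$ be the complete binary tree of depth $d$, with root $O$. A vertex that is not a leaf is called {\it inner}. We write $Q'\preceq Q$ if $Q'$ is $Q$ or a descendant of $Q$, and we denote by $m_Q$ the number of leaves $\ell\preceq Q$. Thus $m_O=2^d$ and
\begin{equation}\label{Eq_mass}
\sum_{Q\in\mathcal T_d\ \mathrm{inner}}m_Q=d\,2^d .
\end{equation}
List the vertices in depth-first order: a vertex, then the subtree of its first child, then the subtree of its second child. Give each vertex $Q$ a {\it scale} $s_Q$, in such a way that each scale in the list is $\eta_d$ times the preceding one and the last one is $1/\eta_d$. Give each vertex also a {\it frequency} $\xi_Q$: the root has frequency $\Xi_d:=10s_O/\eta_d$, and the children of $Q$ have frequencies $\xi_Q\pm s_Q$. Summing geometric series gives
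\begin{equation}\label{Eq_near}
|\xi_{Q'}-\xi_Q|\le2s_Q\quad\text{if } Q'\preceq Q .
\end{equation}
If $Q,Q'$ are incomparable, with last common ancestor $Q''$, then \eqref{Eq_near} applied to the children of $Q''$ gives
\begin{equation}\label{Eq_far}
|\xi_Q-\xi_{Q'}|\ge(2-4\eta_d)s_{Q''}\ge\eta_d^{-1}\max(s_Q,s_{Q'}).
\end{equation}

Consider the forest made of all the trees $\mathcal T_d$, $d\ge1$, and of their mirror copies, which have the same scales and the opposite frequencies. Let $\Lambda$ be its set of leaves. Since $\Xi_{d+1}\ge4\Xi_d$ and $2s_O\le\Xi_d/4$, frequencies in two distinct trees of depths $d,d'$ are at distance at least $\Xi_{\max(d,d')}/4$. Moreover, $\sum_{\ell\in\Lambda}|\xi_\ell|^{-1}<\infty$.

A {\it mode} is a pair $p=(Q,j)$, where $j\in\{1,2,3\}$ if $Q$ is inner and $j=1$ if $Q$ is a leaf. We identify $(\ell,1)$ with $\ell$, and denote by $\mathcal P$ the set of modes of inner vertices. For $p=(Q,j)$ define
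\begin{equation}\label{Eq_modes}
\lambda_p:=i\xi_Q-js_Q,\qquad g_p:=s_Qm_Q^{-1/2},\qquad k_p(\ell):=\frac{g_p}{\lambda_p-i\xi_\ell},\quad\ell\in\Lambda .
\end{equation}
Write $k_p=k_p^0+k_p^1$, where $k_p^0$ is the restriction of $k_p$ to the leaves $\ell\preceq Q$. If $Q$ belongs to a tree of depth $d$, then
\begin{equation}\label{Eq_k}
|k_p^0(\ell)|\le m_Q^{-1/2},\qquad\|k_p^1\|_{\ell^2(\Lambda)}^2\le2^{d+1}\eta_d^2=2\delta^232^{-d}.
\end{equation}
Indeed, the leaves of the same tree contribute at most $2^d\eta_d^2$ to $\|k_p^1\|^2$, by \eqref{Eq_far}. The other trees contribute at most
$32s_O^2\sum_{d'}2^{d'}\Xi_{\max(d,d')}^{-2}\le100\cdot2^ds_O^2\Xi_d^{-2}=2^d\eta_d^2$.

For a leaf, $k_\ell^0=-e_\ell$, where $e_\ell$ is the standard basis vector. Define $K$ on $\ell^2(\Lambda)$ by $Ke_\ell:=k_\ell$. By \eqref{Eq_k}, $K=-\Id+E$, where $E$ has Hilbert-Schmidt norm at most $\delta$. Put
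\[
Z(t):=\operatorname{diag}(e^{\lambda_\ell t}),\qquad A(t):=KZ(t)K^{-1},\qquad X(t)e_p:=\big(e^{\lambda_pt}-A(t)\big)k_p,\quad p\in\mathcal P .
\]
Note that $\|A(t)\|\le(1+\delta)/(1-\delta)$.

\begin{lem}\label{Lem_bounded}
For $t\geq 0$, $X(t)$ extends to an operator $\ell^2(\mathcal P)\to\ell^2(\Lambda)$ whose norm is at most an absolute constant $C_0$.
\end{lem}

\begin{proof}
Let $r_p:=K^{-1}k_p+k_p^0=K^{-1}(k_p^1+Ek_p^0)$. In a tree of depth $d$, \eqref{Eq_k} gives $\|Ek_p^0\|^2\le 2^d\cdot2\delta^232^{-d}$, so $\|r_p\|^2\le C\,16^{-d}$. At most $6\cdot2^d$ modes of $\mathcal P$ belong to trees of depth $d$. Hence $\sum_p\|r_p\|^2\le C$. Since
\[
K^{-1}X(t)e_p=\big(e^{\lambda_pt}-Z(t)\big)(r_p-k_p^0),
\]
it suffices to bound the operator with columns $Y_p:=(e^{\lambda_pt}-Z(t))k_p^0$.

Let $p=(Q,j)$ belong to a tree of depth $d$, and let $s_Q^*$ be the smallest scale in the subtree of $Q$. For $\ell\preceq Q$, \eqref{Eq_near} gives $|\lambda_p-\lambda_\ell|\le5s_Q$. Thus
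\[
|Y_p(\ell)|\le m_Q^{-1/2}\min\big(5ts_Q,\;2e^{-ts_Q^*}\big).
\]
Call $Q$ {\it active} if $ts_Q>\eta_d^{1/2}$ and $ts_Q^*<\eta_d^{-1/2}$. If $Q$ is not active, then $\|Y_p\|^2\le25\eta_d$. These columns form a Hilbert-Schmidt operator with an absolute bound, because $\sum_d2^d\eta_d\le1$.

If $Q$ is active and $Q'$ is a later vertex of the same tree, incomparable with $Q$, then $s_{Q'}\le\eta_ds_Q^*$. Hence $ts_{Q'}<\eta_d^{1/2}$ and $Q'$ is not active. The active vertices of each tree therefore form a chain. For modes $p,p'$ of vertices $Q'\preceq Q$ that are $n$ generations apart,
\[
|\la Y_p,Y_{p'}\ra|\le4(m_{Q'}/m_Q)^{1/2}=4\cdot2^{-n/2},
\]
while columns from different trees are orthogonal. The Gram matrix of the active columns is thus bounded, by Schur's test.
\end{proof}

Let $\mathcal W:=\bigoplus_{p\in\mathcal P}L^2(0,\infty)$, and let $W(t)$ be the right shift on each component. Define $\varphi:\mathcal W\to\ell^2(\mathcal P)$ by
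\[
\varphi_p(w):=|2\re\lambda_p|^{1/2}\int_0^\infty w_p(r)e^{\lambda_pr}\,\d r .
\]
Each $\varphi_p$ has norm one, $\|\varphi\|\le 1$, and $\varphi_p(W(t)w)=e^{\lambda_pt}\varphi_p(w)$. On $\cH:=\ell^2(\Lambda)\oplus\mathcal W$ we set
\begin{equation}\label{Eq_T}
T(t)(a,w):=\big(A(t)a+\delta X(t)\varphi(w),\;W(t)w\big).
\end{equation}
By Lemma~\ref{Lem_bounded},
\begin{equation}\label{Eq_Tbound}
\sup_{t\ge0}\|T(t)\|\le\frac{1+\delta}{1-\delta}+C_0\delta .
\end{equation}

Let $\mathcal D$ be the space of vectors
\begin{equation}\label{Eq_core}
x=\Big(\sum_{p\in\Lambda\cup\mathcal P}\alpha_pk_p,\;w\Big),\qquad\text{with }\alpha_p=\delta\varphi_p(w)\text{ for }p\in\mathcal P,
\end{equation}
where only finitely many $\alpha_\ell$ and $w_p$ are nonzero, and $w_p\in C_c^\infty(0,\infty)$. Since $K$ is invertible, $\mathcal D$ is dense and the representation \eqref{Eq_core} is unique. On $\mathcal D$, the operator $T(t)$ replaces $\alpha_p$ by $e^{\lambda_pt}\alpha_p$ and $w$ by $W(t)w$. Together with \eqref{Eq_Tbound}, this shows that $T(t)$ is a $C_0$-semigroup. {\it For the rest of this section, $L$ denotes its generator.} The space $\mathcal D$ is dense, invariant and contained in $D(L)$, hence it is a core \cite[Prop.~II.1.7]{EN}.

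\begin{lem}\label{Lem_energy}
There are linearly independent functionals $c,\beta$ on $D(L)$, continuous for the graph norm, such that \eqref{Eq_energy} and the following properties hold.
\begin{itemize}
\item[(i)] For each $p\in\mathcal P$ there is $x_p\in D(L)$ with $\|x_p\|\le3/\delta$ and
\[
c\big((z-L)^{-1}x_p\big)=\frac{g_p}{z-\lambda_p},\qquad\re z>0 .
\]
\item[(ii)] For each inner vertex $Q$ there is $y_Q\in D(L)$ such that, with $z_Q:=i\xi_Q+s_Q$,
\[
c(y_Q)=0,\qquad|\beta(y_Q)|\ge m_Q/4,\qquad\|(z_Q-L)y_Q\|\le6s_Qm_Q^{1/2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
For $x=(a,w)$ as in \eqref{Eq_core}, put $c(x):=\sum_pg_p\alpha_p$ and $\beta(x):=\sum_\ell a(\ell)$. The last series converges absolutely, since $a(\ell)=O(|\xi_\ell|^{-1})$. By \eqref{Eq_modes}, $\lambda_pk_p(\ell)=i\xi_\ell k_p(\ell)+g_p$. Therefore
\[
Lx=\big((i\xi_\ell a(\ell)+c(x))_{\ell\in\Lambda},\;-w'\big),
\]
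which gives \eqref{Eq_energy} on $\mathcal D$.

Let $Q$ be inner and let $\ell_1$ be the first leaf below $Q$. Define $y_Q:=(\sum_{\ell\preceq Q}\alpha_\ell k_\ell,0)$, where $\alpha_\ell=1$ for $\ell\ne\ell_1$ and
\[
\alpha_{\ell_1}=-\sum_{\ell\preceq Q,\ \ell\ne\ell_1}s_\ell/s_{\ell_1}\in[-1/8,0].
\]
Since $g_\ell=s_\ell$, we have $c(y_Q)=0$. By \eqref{Eq_modes} and \eqref{Eq_k}, $-\re\beta(k_\ell,0)=\|k_\ell\|^2\in[1,2]$. As $m_Q\ge 2$, it follows that $-\re\beta(y_Q)\ge m_Q-5/4\ge m_Q/4$. The last bound in (ii) follows from $|z_Q-\lambda_\ell|\le4s_Q$ and $\|K\|\le3/2$.

In particular, $c$ and $\beta$ are independent on $\mathcal D$. Choose $x^1,x^2\in\mathcal D$ with
\begin{equation}\label{Eq_dual}
c(x^1)=\beta(x^2)=0,\qquad\beta(x^1)=c(x^2)=1 .
\end{equation}
Let $q(x,x')$ denote the left-hand side of \eqref{Eq_energy}. Then $c=q(\cdot,x^1)$ and $\beta=q(\cdot,x^2)$ on $\mathcal D$. These formulas extend $c$ and $\beta$ continuously to $D(L)$, and \eqref{Eq_energy} extends because $\mathcal D$ is a core.

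For (i), choose $w$ whose only nonzero component is $w_p\in C_c^\infty(0,\infty)$, with $\delta\varphi_p(w)=1$ and $\|w\|\le2/\delta$. Then $x_p:=(k_p,w)$ lies in $\mathcal D$, $\|x_p\|\le3/\delta$, and $c(T(t)x_p)=g_pe^{\lambda_pt}$. The Laplace transform of $T(t)x_p$ converges in the graph norm, which gives (i).
\end{proof}

Finally, consider the conjugation of $\cH$ that takes complex conjugates and exchanges each tree with its mirror copy. If $p'$ is the mirror image of $p$, then $\lambda_{p'}=\overline{\lambda_p}$ and the conjugation maps $k_p$ to $k_{p'}$. Hence it commutes with $T(t)$. Its fixed vectors form a real Hilbert space $\cH_{\mathbb R}$, and $T(t)$ is the complexification of its restriction to $\cH_{\mathbb R}$.

\subsection{Galerkin approximations of $L$: Rank-one splitting}\label{Sec_split}
Suppose that a convergent scheme for $L$ is given, and regard $L_N$ as an operator on $\cH_N$. We say that $x_N\in\cH_N$ is a {\it recovery sequence} for $x\in D(L)$ if $x_N\to x$ and $L_Nx_N\to Lx$. By \eqref{Eq_resolvent}, $(z-L_N)^{-1}\Pi_N(z-L)x$ is such a sequence.

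\begin{lem}\label{Lem_split}
For large $N$ there are a skew-adjoint operator $S_N$ on $\cH_N$, a vector $b_N\in\cH_N$ and a linear functional $c_N$ on $\cH_N$ such that $L_N=S_N+b_Nc_N(\cdot)$. Moreover, if $x_N$ is a recovery sequence for $x$, then:
\begin{itemize}
\item[(i)] $c_N(x_N)\to c(x)$ and $\la x_N,b_N\ra\to\beta(x)$;
\item[(ii)] the functions $c_N((z-L_N)^{-1}x_N)$ are uniformly bounded on $\{\re z\ge\omega+1\}$, and converge there pointwise to $c((z-L)^{-1}x)$.
\end{itemize}
If $c(x)=0$, then $x$ has a recovery sequence with $c_N(x_N)=0$.
\end{lem}

\begin{proof}
Since $\Pi_N$ is orthogonal, $q(x,x')=\la L_Nx,x'\ra+\la x,L_Nx'\ra$ for $x,x'\in\cH_N$. Hence $q(x_N,x_N')\to q(x,x')$ along recovery sequences. Take recovery sequences $x_N^1,x_N^2$ for the vectors in \eqref{Eq_dual}. Their Gram matrix for $q$ tends to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. A Hermitian matrix near this invertible one is congruent to it through a matrix near the identity. We may therefore assume that the Gram matrix equals $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for large $N$.

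Define $c_N:=q(\cdot,x_N^1)$ and $\la\cdot,b_N\ra:=q(\cdot,x_N^2)$ on $\cH_N$. Then (i) holds. By \eqref{Eq_energy}, $q$ has rank at most two, so it vanishes on the $q$-orthogonal complement of $\{x_N^1,x_N^2\}$ in $\cH_N$. It follows that
\[
q(x,x')=c_N(x)\la b_N,x'\ra+\la x,b_N\ra\overline{c_N(x')},\qquad x,x'\in\cH_N .
\]
This says that $L_N-b_Nc_N(\cdot)$ is skew-adjoint.

With $R_N:=(z-L_N)^{-1}$, the vectors $R_Nx_N$ form a recovery sequence for $(z-L)^{-1}x$, and
\[
c_N(R_Nx_N)=\la R_NL_Nx_N,x_N^1\ra+\la R_Nx_N,L_Nx_N^1\ra .
\]
Since $\|R_N\|\le M$ for $\re z\ge\omega+1$, this proves (ii). For the last assertion, replace $x_N$ by $x_N-c_N(x_N)x_N^2$.
\end{proof}

\subsection{Non-existence of a convergent scheme}\label{Sec_main}
We localize at the vertices by means of the rational function
\[
\psi(\zeta):=\frac{\zeta^2+1}{(\zeta+1)(\zeta+2)(\zeta+3)}=\sum_{j=1}^3\frac{\kappa_j}{\zeta+j},\qquad(\kappa_1,\kappa_2,\kappa_3)=(1,-5,5).
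\]
For an inner vertex $Q$, put
\begin{equation}\label{Eq_psi}
\psi_Q(z):=\psi\Big(\frac{z-i\xi_Q}{s_Q}\Big)=s_Q\sum_{j=1}^3\frac{\kappa_j}{z-\lambda_{(Q,j)}} .
\end{equation}
This function vanishes at $i\xi_{Q'}$ for both children $Q'$ of $Q$.

\begin{lem}\label{Lem_overlap}
There is an absolute constant $C$ such that
\[
\sum_{Q\in\mathcal T_d\ \mathrm{inner}}|\psi_Q(z)|^2\le C\min\Big(1,\frac{s_O^2}{|z-i\xi_O|^2}\Big),\qquad\re z\ge0 .
\]
\end{lem}

\begin{proof}
For $\re\zeta\ge0$ we have $|\psi(\zeta)|\le C\min(1,|\zeta|^{-1},|\zeta-i|,|\zeta+i|)$. Let $B_Q$ be the disc of center $i\xi_Q$ and radius $s_Q\eta_d^{-1/2}$. Then $|\psi_Q(z)|^2\le C\eta_d$ if $z\notin B_Q$. The same bound holds if $z\in B_{Q'}$ for a strict descendant $Q'$ of $Q$. Indeed, by \eqref{Eq_near}, $z$ is then within $2\eta_d^{1/2}s_Q$ of one of the points $i(\xi_Q\pm s_Q)$. By \eqref{Eq_far}, the discs of incomparable vertices are disjoint. The bound therefore holds for all vertices but at most one, and the sum is at most $C(1+2^d\eta_d)\le 2C$.

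If $|z-i\xi_O|\ge4s_O$, then $|z-i\xi_Q|\ge|z-i\xi_O|/2$ for every $Q$. Since $\sum_Qs_Q^2\le2s_O^2$, the second bound follows.
\end{proof}

We can now prove our main result.

\begin{thm}\label{Thm_main}
For every $\epsilon>0$ there is a $C_0$-semigroup on a real separable Hilbert space, with $\sup_{t\ge0}\|T(t)\|\le1+\epsilon$, whose generator has no convergent Galerkin scheme. In particular, no scheme satisfies both {\bf (A1)} and {\bf (A2)}. The same holds for its complexification.
\end{thm}

\begin{proof}
Take the semigroup \eqref{Eq_T} on $\cH_{\mathbb R}$, with $\delta$ so small that the bound in \eqref{Eq_Tbound} is at most $1+\epsilon$. A convergent scheme in $\cH_{\mathbb R}$ complexifies to a convergent scheme in $\cH$. Assume then, for contradiction, that $L$ has a convergent scheme in $\cH$. Let $M,\omega$ be as in {\bf (A1)}, and put $\sigma:=\omega+1$ and $\Gamma:=\{\re z=\sigma\}$.

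The constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\delta$, $M$ and $\omega$. Fix a large $d$, such that all the scales of $\mathcal T_d$ are at least $2\sigma$. Below, $Q$ ranges over the inner vertices of $\mathcal T_d$. All the estimates hold for $N$ large enough, depending on $d$. We shall prove that $d\le C$, which is absurd.

We drop the index $N$ from $S_N$, $b_N$ and $c_N$, and write
\[
R(z):=(z-L_N)^{-1},\qquad R_0(z):=(z-S)^{-1},\qquad\Delta(z):=1-cR_0(z)b .
\]
The rational function $\Delta(z)=\det(z-L_N)/\det(z-S)$ has poles only on $i\mathbb R$, has no zero in $\{\re z\ge\sigma\}$, and tends to $1$ at infinity. For $\re z\ge\sigma$ and $\re\lambda<0$, the resolvent identities give
\begin{gather}
R(z)-R_0(z)=R_0(z)b\;cR(z),\qquad cR_0(z)=\Delta(z)\,cR(z),\label{Eq_rankone}\\
cR(z)R_0(\lambda)b=\frac1{z-\lambda}\Big(1-\frac{\Delta(\lambda)}{\Delta(z)}\Big).\label{Eq_Delta}
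\end{gather}
By the first identity and {\bf (A1)},
\begin{equation}\label{Eq_Kreiss}
\|R_0(z)b\|\,\|cR(z)\|\lesssim1/\re z,\qquad\re z\ge\sigma .
\end{equation}
Let $\nu$ be the spectral measure of $b$, so that $\|f(S)b\|^2=\int_{\mathbb R}|f(i\xi)|^2\,\d\nu(\xi)$.

\medskip
{\sc Step 1}: Size of $b$ and $c$ at each vertex. Let $\Omega_Q:=\{i\xi_Q+r: s_Q\le r\le4s_Q\}$. We claim that
\begin{equation}\label{Eq_size}
\|R_0(z)b\|\asymp m_Q^{1/2}/s_Q,\qquad\|cR(z)\|\lesssim m_Q^{-1/2},\qquad z\in\Omega_Q .
\end{equation}
The quantity $\|R_0(z)b\|$ varies by a factor at most $4$ on $\Omega_Q$. In view of \eqref{Eq_Kreiss}, it suffices to prove the first estimate at $z=z_Q$.

Lemmas~\ref{Lem_energy}(i) and \ref{Lem_split}(ii), with $p=(Q,1)$, give $\|cR(z_Q)\|\gtrsim g_p/s_Q=m_Q^{-1/2}$. The upper bound follows from \eqref{Eq_Kreiss}. Next, let $y_N$ be a recovery sequence for $y_Q$ with $c_N(y_N)=0$. Then $y_N=R_0(z_Q)(z_Q-L_N)y_N$. Since $R_0(z_Q)$ is normal,
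\[
|\la y_N,b\ra|\le\|(z_Q-L_N)y_N\|\,\|R_0(z_Q)b\| .
\]
The lower bound follows from Lemmas~\ref{Lem_energy}(ii) and \ref{Lem_split}(i).

\medskip
{\sc Step 2}: The rank-one term is weak at most vertices. By Lemma~\ref{Lem_overlap} and \eqref{Eq_size},
\begin{equation}\label{Eq_budget}
\sum_Q\|\psi_Q(S)b\|^2\lesssim s_O^2\|R_0(z_O)b\|^2\lesssim2^d .
\end{equation}
By \eqref{Eq_psi}, $\psi_Q(S)=-s_Q\sum_j\kappa_jR_0(\lambda_{(Q,j)})$. Thus \eqref{Eq_Delta} gives
\begin{equation}\label{Eq_three}
\psi_Q(z)+cR(z)\psi_Q(S)b=\sum_{j=1}^3\frac{\kappa_js_Q}{z-\lambda_{(Q,j)}}\,\frac{\Delta(\lambda_{(Q,j)})}{\Delta(z)} .
\end{equation}
On $\Omega_Q$ we have $\psi_Q\ge\gamma:=\min_{[1,4]}\psi>0$. By \eqref{Eq_size}, there is $\theta>0$, depending only on $\delta,M,\omega$, such that $\theta m_Q^{1/2}\|cR(z)\|\le\gamma/2$ on $\Omega_Q$. Call $Q$ {\it good} if $Q\ne O$ and $\|\psi_Q(S)b\|\le\theta m_Q^{1/2}$. By \eqref{Eq_mass} and \eqref{Eq_budget},
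\begin{equation}\label{Eq_good}
\sum_{Q\ \mathrm{good}}m_Q\ge(d-C)2^d .
\end{equation}
If $Q$ is good, the left-hand side of \eqref{Eq_three} has modulus at least $\gamma/2$ on $\Omega_Q$. The mode $p=(Q,j)$ for which $|\Delta(\lambda_p)|$ is largest therefore satisfies
\begin{equation}\label{Eq_ratio}
|\Delta(\lambda_p)|\gtrsim|\Delta(z)|,\qquad\forall\,z\in\Omega_Q .
\end{equation}

\medskip
{\sc Step 3}: An upper bound on the line $\Gamma$. Let $I:=[\xi_O-4s_O,\xi_O+4s_O]$, let $a:=\mathbf 1_{iI}(S)b$, and put
\[
\Theta(z):=\la R_0(z)b,a\ra=\int_I\frac{\d\nu(\xi)}{z-i\xi} .
\]
By \eqref{Eq_size} at the root, $\|a\|^2=\nu(I)\lesssim2^d$. By \eqref{Eq_rankone}, $\|(R(z)-R_0(z))^*a\|=|\Theta(z)|\,\|cR(z)\|$. Plancherel's theorem, applied to $e^{-\sigma t}(e^{tL_N}-e^{tS})^*a$ on $t\geq 0$, now gives
\begin{equation}\label{Eq_upper}
\int_\Gamma|\Theta(z)|^2\|cR(z)\|^2\,|\d z|\lesssim2^d .
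\end{equation}

We also need a lower bound for $\Theta$. Let $Q\ne O$ and $z\in\Omega_Q$. For $\xi\notin I$, \eqref{Eq_near} gives $|z-i\xi|\gtrsim|z_O-i\xi|$. Hence
\[
\int_{\mathbb R\setminus I}\frac{\d\nu(\xi)}{|z-i\xi|^2}\lesssim\frac{2^d}{s_O^2}\le\frac{2^d\eta_d^2}{s_Q^2} .
\]
Since $2^d\eta_d^2\to0$, \eqref{Eq_size} shows that this integral is at most $\|R_0(z)b\|^2/2$ when $d$ is large. Therefore
\begin{equation}\label{Eq_Theta}
|\Theta(z)|\ge\re\Theta(z)=\re z\int_I\frac{\d\nu(\xi)}{|z-i\xi|^2}\gtrsim\frac{m_Q}{s_Q} .
\end{equation}

\medskip
{\sc Step 4}: A lower bound on the line $\Gamma$. This step is a finite-dimensional form of the easy inequality in Szeg\H{o}'s theorem on prediction. Let $Q$ be good and let $p$ be as in \eqref{Eq_ratio}. Let $x_{p,N}$ be a recovery sequence for $x_p$, and put
\[
f:=x_{p,N}-g_pR_0(\lambda_p)b,\qquad\rho_{p,N}(z):=cR(z)x_{p,N}-\frac{g_p}{z-\lambda_p} .
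\]
Since $\|R_0(\lambda_p)b\|=\|R_0(-\overline{\lambda_p})b\|$ and $-\overline{\lambda_p}\in\Omega_Q$, \eqref{Eq_size} gives $\|f\|\lesssim1$. By Lemma~\ref{Lem_split}(ii), $\rho_{p,N}\to0$ pointwise and boundedly on $\Gamma$. By \eqref{Eq_rankone} and \eqref{Eq_Delta},
\[
cR_0(z)f=\Delta(z)\rho_{p,N}(z)+\frac{g_p\Delta(\lambda_p)}{z-\lambda_p} .
\]
Because $S$ is skew-adjoint, $R_0(z)^*=(\bar z+S)^{-1}$, and $R_0(z)+R_0(z)^*=2\sigma R_0(z)R_0(z)^*$ on $\Gamma$. We apply this identity to $f$, and then apply $c$. For $z\in\Gamma$ we get
\begin{equation}\label{Eq_reflect}
\frac{g_p\Delta(\lambda_p)}{z-\lambda_p}+c(\bar z+S)^{-1}f=\Delta(z)\big(2\sigma\,cR(z)R_0(z)^*f-\rho_{p,N}(z)\big).
\end{equation}
On $\Gamma$ we have $\bar z=2\sigma-z$. So the complex conjugate of the left-hand side of \eqref{Eq_reflect} coincides on $\Gamma$ with the rational function
\[
h(z):=\frac{g_p\overline{\Delta(\lambda_p)}}{\zeta_p-z}+\overline{c(\bar z+S)^{-1}f},\qquad\zeta_p:=2\sigma-\overline{\lambda_p}\in\Omega_Q .
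\]
The second term of $h$ has poles only on $i\mathbb R$. Hence the only pole of $\Theta\psi_Qh/\Delta$ in $\{\re z\ge\sigma\}$ is $\zeta_p$, and this function is $O(|z|^{-3})$ at infinity. The residue theorem and \eqref{Eq_reflect} give
\begin{equation}\label{Eq_residue}
\begin{aligned}
&2\pi g_p\,|\Theta(\zeta_p)\psi_Q(\zeta_p)|\,\frac{|\Delta(\lambda_p)|}{|\Delta(\zeta_p)|}\\
&\qquad\le\int_\Gamma|\Theta\psi_Q|\,\big(2\sigma\|cR(z)\|\,\|R_0(z)^*f\|+|\rho_{p,N}(z)|\big)\,|\d z| .
\end{aligned}
\end{equation}
By \eqref{Eq_ratio} and \eqref{Eq_Theta}, the left-hand side is $\gtrsim g_pm_Q/s_Q=m_Q^{1/2}$.

Since $|\Theta(z)|\lesssim2^d/\operatorname{dist}(z,iI)$, the function $|\Theta\psi_Q|$ has an integrable majorant on $\Gamma$ that is independent of $N$. The contribution of $\rho_{p,N}$ to \eqref{Eq_residue} thus tends to $0$ as $N\to\infty$. This holds for each of the finitely many modes of inner vertices of $\mathcal T_d$, so it does not matter that the good vertices and the choice of $p$ depend on $N$. Finally, $\int_\Gamma\|R_0(z)^*f\|^2|\d z|=\pi\|f\|^2/\sigma\lesssim1$. By the Cauchy-Schwarz inequality, for large $N$ and every good $Q$,
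\begin{equation}\label{Eq_lower}
m_Q\lesssim\int_\Gamma|\psi_Q(z)|^2|\Theta(z)|^2\|cR(z)\|^2\,|\d z| .
\end{equation}

We sum \eqref{Eq_lower} over the good vertices and use \eqref{Eq_good}, Lemma~\ref{Lem_overlap} and \eqref{Eq_upper}. This yields $(d-C)2^d\lesssim2^d$, which is false for large $d$.
\end{proof}

\section{Galerkin approximations: Generic existence result}\label{Sec_generic}
In this section $L$ is an arbitrary generator on a separable Hilbert space $\cH$, real or complex. We first approximate $L$ by stable finite-rank operators. We then realize these, up to a small error, as compressions of $L$ by almost orthogonal projectors.

\subsection{Stable approximations of finite rank}
The next lemma uses the quasicentral approximate units of Arveson \cite{Arveson}. The idea of deforming an operator to zero along such a unit comes from Voiculescu \cite{Voiculescu}.

\begin{lem}\label{Lem_finite}
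Assume that $\|T(t)\|\le M$ for all $t\ge0$, and let $R:=(\Id-L)^{-1}$. Given $x_1,\dots,x_n\in D(L)$, there is a bounded finite-rank operator $A$ such that
\begin{equation}\label{Eq_A}
\max_{i\le n}\|Ax_i-Lx_i\|<\frac1n,\quad\|AR\|<M\|LR\|+1,\quad\max_{0\le t\le1}\|e^{tA}\|<M+1 .
\end{equation}
\end{lem}

\begin{proof}
The Yosida approximation $B:=\lambda L(\lambda-L)^{-1}$ satisfies $\|e^{tB}\|\le M$ for $t\geq 0$, and $\|BR\|\le M\|LR\|$. Fix $\lambda$ so large that $\|Bx_i-Lx_i\|<1/n$ for $i\le n$.

Let $P_m$ be finite-rank orthogonal projectors that increase to $\Id$. The commutators $[P_m,B]$ are bounded and tend to $0$ in the weak operator topology. They thus tend to $0$ weakly in the Banach space of compact operators, whose dual is the trace class. By Mazur's theorem there are convex combinations $K_j$ of $\{P_m:m\ge j\}$ with $\|[K_j,B]\|\to0$. Note that $0\le K_j\le\Id$ and $K_j\to\Id$ strongly. So $A_j:=K_jB$ satisfies the first two conditions in \eqref{Eq_A} for large $j$.

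Given $\epsilon>0$, choose points $t_1,\dots,t_r\in[0,1]$ and real continuous functions $\chi_i$ on $[0,1]$, supported within $\epsilon$ of $t_i$, with $\sum_i\chi_i^2=1$. The map $W_jx:=(\chi_i(K_j)x)_{i\le r}$ is an isometry from $\cH$ into $\cH^r$. The operator $D:=\bigoplus_it_iB$ satisfies $\|e^{tD}\|\le M$. The $i$th component of $W_jA_j-DW_j$ is
\[
\chi_i(K_j)(K_j-t_i)B+t_i[\chi_i(K_j),B],
\]
and the last commutator tends to $0$ by polynomial approximation. Consequently, $\limsup_j\|W_jA_j-DW_j\|\le\epsilon\|B\|$. From
\[
W_je^{tA_j}=e^{tD}W_j+\int_0^te^{(t-s)D}(W_jA_j-DW_j)e^{sA_j}\,\d s
\]
we obtain $\limsup_j\max_{0\le t\le1}\|e^{tA_j}\|\le M+\epsilon M\|B\|e^{\|B\|}$. It remains to take $\epsilon$ small and then $j$ large.
\end{proof}

\subsection{Existence for a generic inner product}
The unboundedness of $L$ leaves much freedom once the inner product is allowed to vary. Matolcsi \cite{Matolcsi} used this freedom to destroy the bound $\|T(t)\|\le e^{\omega t}$. We use it to prescribe the compression.

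\begin{lem}\label{Lem_oblique}
Assume that $L$ is unbounded and that $1$ lies in its resolvent set. Let $P$ be a finite-rank orthogonal projector and let $A=PAP$ be a bounded operator. Then there are bounded finite-rank idempotents $\Pi$, with range in $D(L)$, for which $\|\Pi-P\|+\|\Pi L\Pi-A\|$ is arbitrarily small.
\end{lem}

\begin{proof}
Let $\iota$ be the inclusion of $E:=P\cH$ into $\cH$, and let $\epsilon>0$. Choose a linear map $J_0:E\to D(L)$ with $\|J_0-\iota\|\le\epsilon$. Put $C:=\iota^*LJ_0-\iota^*A\iota$, and fix $\rho>\|C\|/\epsilon$.

The operator $R=(\Id-L)^{-1}$ is not bounded below on any closed subspace of finite codimension. Otherwise its range $D(L)$ would be closed, and $L$ would be bounded. By choosing orthonormal vectors one at a time, we find isometries $U_k:E\to\cH$, with ranges orthogonal to $E+LJ_0E$, such that $\|RU_k\|\to0$. Set
\[
J:=J_0+\rho RU_k,\qquad Y:=\iota+\rho^{-1}U_kC^* .
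\]
Then $JE\subset D(L)$ and $LJ=LJ_0-\rho U_k+\rho RU_k$. Hence $Y^*LJ\to\iota^*LJ_0-C=\iota^*A\iota$ as $k\to\infty$. For large $k$, the maps $J$ and $Y$ are within $2\epsilon$ of $\iota$, and $Y^*LJ$ is within $\epsilon$ of $\iota^*A\iota$. For small $\epsilon$ the idempotent $\Pi:=J(Y^*J)^{-1}Y^*$ is well defined, and
\[
\Pi L\Pi=J(Y^*J)^{-1}(Y^*LJ)(Y^*J)^{-1}Y^* .
\]
As $\epsilon\to0$, these two operators tend in norm to $P$ and $A$.
\end{proof}

Let $\mathfrak P$ be the set of bounded, self-adjoint, positive and invertible operators $G$ on $\cH$, with the norm topology. It parameterizes the equivalent inner products $\la x,y\ra_G:=\la Gx,y\ra$. As an open subset of a real Banach space, it is a Baire space.

\begin{thm}\label{Thm_generic}
Let $L$ generate a $C_0$-semigroup on a separable Hilbert space. There is a dense $G_\delta$ set $\mathfrak P_L\subset\mathfrak P$ such that, for every $G\in\mathfrak P_L$, the operator $L$ has a Galerkin scheme in $(\cH,\la\cdot,\cdot\ra_G)$ that satisfies {\bf (A1)} and {\bf (A2)}.
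\end{thm}

\begin{proof}
If $L$ is bounded, every $G$ and every scheme with $\Pi_N\to\Id$ strongly will do. Assume that $L$ is unbounded. Adding a real multiple of $\Id$ to $L$ does not affect the conclusion, so we may assume that $\|T(t)\|\le M$. Fix a sequence $(x_i)$ that is dense in $D(L)$ for the graph norm.

Let $\mathcal O_n$ be the set of $G\in\mathfrak P$ with the following property. There is a finite-dimensional subspace of $D(L)$ whose $G$-orthogonal projector $\Pi$ satisfies $\max_{i\le n}\|\Pi x_i-x_i\|<1/n$, and for which $A=\Pi L\Pi$ satisfies \eqref{Eq_A}. Norms and adjoints refer here to the original inner product. For a fixed subspace with inclusion $\iota$, both $\Pi=\iota(\iota^*G\iota)^{-1}\iota^*G$ and $\Pi L\Pi$ depend continuously on $G$. Hence $\mathcal O_n$ is open.

To see that $\mathcal O_n$ is dense, let $G_0\in\mathfrak P$ and let $A$ be given by Lemma~\ref{Lem_finite}. Let $P$ be the $G_0$-orthogonal projector onto the span of $x_1,\dots,x_n$ and of the ranges of $A$ and $G_0^{-1}A^*$. Then $A=PAP$. We apply Lemma~\ref{Lem_oblique} in $(\cH,\la\cdot,\cdot\ra_{G_0})$. It gives idempotents $\Pi$, arbitrarily close to $P$, that satisfy all the strict inequalities defining $\mathcal O_n$. Such a $\Pi$ is orthogonal for
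\[
G:=\Pi^*G_0\Pi+(\Id-\Pi)^*G_0(\Id-\Pi),
\]
and $G\to G_0$ as $\Pi\to P$. Thus $\mathcal O_n$ is dense.

By Baire's theorem, $\mathfrak P_L:=\bigcap_n\mathcal O_n$ is a dense $G_\delta$. For $G\in\mathfrak P_L$, let $\Pi_N$ be a projector that witnesses $G\in\mathcal O_N$. Then $\|e^{tL_N}\|\le(M+1)^{t+1}$, which gives {\bf (A1)} because the two norms are equivalent. The $\Pi_N$ are uniformly bounded on $\cH$, and the $L_N$ are uniformly bounded from $D(L)$ to $\cH$ by \eqref{Eq_A}. Since $\Pi_Nx_i\to x_i$ and $L_Nx_i\to Lx_i$ for each $i$, {\bf (A2)} follows by density.
\end{proof}

\section{Application to value functions of optimal control problems}\label{Sec_value}
Let $\cH$ be real and fix a horizon $\tau>0$. Following \cite[Sect.~2.5]{CKL}, consider
\[
\frac{\d y}{\d s}=Ly+F(y)+\mathfrak C(u(s)),\qquad y(t)=x,
\]
and the value function
\[
v(t,x):=\inf_u\int_t^\tau\big[\cG(y(s))+\mathcal E(u(s))\big]\,\d s .
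\]
The controls are measurable, with values in a nonempty compact subset $U$ of a separable Hilbert space. The maps $\mathfrak C$ and $\mathcal E\ge0$ are continuous. The maps $F$ and $\cG\ge0$ are locally Lipschitz, that is, Lipschitz on bounded sets. The Galerkin value function $v_N$ is defined in the same way, with $L_N$, $\Pi_NF$ and $\Pi_N\mathfrak C$. Under {\bf (A1)}, {\bf (A2)} and further hypotheses, \cite[Thm.~2.2]{CKL} asserts that
\begin{equation}\label{Eq_value}
\lim_{N\to\infty}\sup_{t\in[0,\tau]}|v_N(t,\Pi_Nx)-v(t,x)|=0 .
\end{equation}
For our generator no scheme achieves this for all data, even when the nonlinearity and the control are absent.

\begin{cor}\label{Cor_negative}
Let $L$ be the real generator of Theorem~\ref{Thm_main}, and let $F=0$, $\mathfrak C=0$ and $\mathcal E=0$. For every Galerkin scheme there exist $x\in\cH$ and a locally Lipschitz $\cG\ge0$ for which \eqref{Eq_value} fails.
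\end{cor}

\begin{proof}
Assume that \eqref{Eq_value} holds for all $x$ and $\cG$. With $y(s):=T(s)x$ and $y_N(s):=e^{sL_N}\Pi_Nx$, this gives
\begin{equation}\label{Eq_integrals}
\int_0^r\cG(y_N(s))\,\d s\to\int_0^r\cG(y(s))\,\d s,\qquad0\le r\le\tau .
\end{equation}

Suppose that the $y_N$ are not uniformly bounded on $[0,\tau]$. For each $n$ there is then an index $N_n$ such that $\{s\in[0,\tau]:\|y_{N_n}(s)\|\ge n\}$ has measure $\mu_n>0$. Take $\cG(y)=\chi(\|y\|)$, where $\chi\ge0$ is nondecreasing and locally Lipschitz, and $\chi(n)\ge n/\mu_n$. The left-hand side of \eqref{Eq_integrals} is unbounded for $r=\tau$, a contradiction. So the $y_N$ are uniformly bounded for each $x$, and {\bf (A1)} holds by the uniform boundedness principle.

Now use \eqref{Eq_integrals} with $\cG(y)=\|y-y_d\|^2$, for all $y_d\in\cH$ and all $r$. It shows that $y_N\to y$ weakly in $L^2(0,\tau;\cH)$, with convergence of the norms. The convergence is therefore strong. For $0<h\le\tau/2$, let $x_h$ and $x_{h,N}\in\cH_N$ be the averages of $y$ and $y_N$ over $[0,h]$. Then
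\[
e^{tL_N}x_{h,N}=\frac1h\int_t^{t+h}y_N(s)\,\d s\to T(t)x_h,\qquad\text{uniformly for }t\in[0,\tau/2].
\]
In particular, $\|x_{h,N}-\Pi_Nx_h\|\le\|x_{h,N}-x_h\|\to0$. By {\bf (A1)}, the convergence \eqref{Eq_conv} holds on $[0,\tau/2]$ for the vectors $x_h$. These vectors are dense, so it holds on all of $\cH$. This contradicts Theorem~\ref{Thm_main}.
\end{proof}

An arbitrarily small change of the inner product restores convergence.

\begin{cor}\label{Cor_positive}
Let $L$ be any generator on $\cH$, let $G\in\mathfrak P_L$, and use the scheme of Theorem~\ref{Thm_generic}. If $F=0$, then \eqref{Eq_value} holds for all $x$, $U$, $\mathfrak C$, $\mathcal E$ and $\cG$ as above.
\end{cor}

\begin{proof}
The argument is that of \cite[Sects.~2.4 and 2.5]{CKL}. By {\bf (A1)}, the convergence \eqref{Eq_conv} is uniform over the compact set $\{x\}\cup\mathfrak C(U)$. By the variation-of-constants formula, the exact and Galerkin states remain in a fixed ball, and their difference tends to $0$ uniformly in $t$, $s$ and $u$. Since $\cG$ is Lipschitz on that ball, the costs converge uniformly in $t$ and $u$. Taking infima gives \eqref{Eq_value}.
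\end{proof}

For $F\ne0$, Theorem~\ref{Thm_generic} supplies {\bf (A1)} and {\bf (A2)}, and \cite[Thm.~2.2]{CKL} applies whenever its remaining hypotheses hold for that scheme.

\section{Concluding remarks}\label{Sec_concl}
The existence of a convergent Galerkin scheme is thus a real restriction on a generator together with an inner product, but it is no restriction on the generator alone. We leave the following questions open.

1. Does a convergent scheme exist, for the given inner product, whenever $T(t)$ is similar to a contraction semigroup? Remark~\ref{Rmk_contr} provides one only after the inner product is changed.

2. The semigroup \eqref{Eq_T} has an isometric shift as a quotient, so it has no smoothing property. Is there an analytic or a compact semigroup without a convergent scheme?

3. The subspaces of Theorem~\ref{Thm_generic} come with no bound on their dimension. It would be useful to know which rates of convergence are compatible with {\bf (A1)} for a general generator.

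\end{document}
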